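\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\mb}{\mathbf}
\newcommand{\fl}{f\ell}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\RES}{\mathrm{RES}}
\newcommand{\NE}{\mathrm{NE}}

\begin{document}
\title{A note on Pythagorean classical Gram--Schmidt\\ beyond the condition $\e\kappa^2<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bounds for classical Gram--Schmidt with the Pythagorean diagonal require $\eta=\e\kappa_2(R)^2$ to be small, where $\e$ is the unit roundoff. We determine what remains of them when the algorithm merely runs to completion. Let $A$ be $m\times n$ with $n\ge5$ and $m\ge3n$, and let $\e^{-1/2}\lesssim\kappa_2(R)\lesssim\e^{-1}$. Up to factors polynomial in $m$ and $n$, the worst loss of orthogonality, relative residual and relative normal equations error are $\eta^{2\alpha_n}$, $\e\eta^{\alpha_{n-1}}$ and $\e\eta^{\alpha_{n-2}}$, where $\alpha_k=1-2^{-\lfloor k/3\rfloor}$.

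In terms of $\kappa_2(A)$ the failure is abrupt. In every precision of at least 24 bits, the algorithm completes on a $9\times6$ matrix with $\kappa_2(A)\le8\e^{-1/2}$, and the last two errors exceed $10^{-3}$. A related example, valid in double and quadruple precision, makes CholeskyQR2 return a basis that is orthonormal to within $9\e$, with a relative residual above $\sqrt\e/6000$. All constructions hold in binary round-to-nearest arithmetic without fused operations, for every order of summation.
\end{abstract}

\vspace{3ex}

Smoktunowicz, Barlow and Langou \cite{SBL}, correcting a lemma of Giraud et al.\ \cite{Gir}, showed that classical Gram--Schmidt yields a backward stable Cholesky factor of $A^TA$ if the diagonal of $R$ is taken from the Pythagorean theorem and $\e\kappa_2(R)^2$ is small. A restriction of this type also appears in the later analyses of block versions \cite{CLR}, of reorthogonalized block versions \cite{CLMO}, and of CholeskyQR2 \cite{YNYF}.

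Some restriction is needed to exclude breakdown. One might hope that the backward error bounds need it for no other reason, as is true of Cholesky factorization \cite[Theorem 10.3]{Hig}. The survey \cite{CLRT} adopts an $O(\e)$ residual as a working assumption for these methods, and experiments find small residuals when no breakdown occurs; see, for instance, \cite{GCI}. This note shows that the hope is false and finds the exact rate at which the bounds of \cite{SBL} deteriorate. We know of no earlier sharp bounds in this range.

Let $A=(\mb a_1,\dots,\mb a_n)\in\mathbb R^{m\times n}$ have rank $n$, and let $Q=(\mb q_1,\dots,\mb q_n)$ and $R=(r_{jk})$ be the computed factors. We write $A_k$ and $Q_k$ for the first $k$ columns, $R_k$ for the leading $k\times k$ block, and $\mb e_j$ for a coordinate vector.

\begin{algorithm}[CGS--P \cite{SBL}]\label{alg}
Put $r_{11}=\nt{\mb a_1}$ and $\mb q_1=\mb a_1/r_{11}$. For $k=2,\dots,n$ compute
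\begin{gather*}
\mb s_k=(r_{1k},\dots,r_{k-1,k})^T=Q_{k-1}^T\mb a_k,\qquad
\mb v_k=\mb a_k-Q_{k-1}\mb s_k,\\
\psi_k=\nt{\mb a_k},\quad \phi_k=\nt{\mb s_k},\quad
r_{kk}=\sqrt{\psi_k-\phi_k}\,\sqrt{\psi_k+\phi_k},\quad
\mb q_k=\mb v_k/r_{kk}.
\end{gather*}
\end{algorithm}

The algorithm \emph{completes} if the computed norms satisfy $\psi_k>\phi_k$ at every step. \emph{Cholesky QR} instead obtains $R$ from $\fl(A^TA)$ by the usual Cholesky formulas, and then forms $\mb v_k$ and $\mb q_k$ as above. \emph{CholeskyQR2} applies Cholesky QR a second time, to $Q$, and multiplies the triangular factors.

We use IEEE-style binary arithmetic with $p\ge5$ significant bits and rounding to nearest, so $\e=2^{-p}$. There is no underflow or overflow. Each addition, subtraction, multiplication, division and square root is rounded separately, and a norm is computed as the square root of a sum of squares. The terms of each sum may be added in any order. The three errors of interest are
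\[
\LO=\nt{I-Q^TQ},\qquad
\RES=\frac{\nt{QR-A}}{\nt A},\qquad
\NE=\frac{\nt{R^TR-A^TA}}{\nt A^2}.
\]
Our starting point is the following result.

\begin{thm}[{\cite[Theorem 1]{SBL}}]\label{thm:sbl}
There is a function $c(m,n)=O(mn^2)$ such that, if the factor computed by Algorithm \ref{alg} satisfies $c(m,n)\e\kappa_2(R)^2<1$, then to first order in $\e$
\[
\nt Q\le\sqrt2,\qquad \LO\le c(m,n)\e\kappa_2(R)^2,\qquad \RES,\ \NE\le c(m,n)\e .
\]
\end{thm}

It is observed in \cite{SBL} that similar bounds on $\RES$ and $\NE$ would follow from any weaker hypothesis that keeps $R$ nonsingular and $Q$ bounded. The question is therefore how large $Q$ can become. To answer it, put
\[
\alpha_k=1-2^{-\lfloor k/3\rfloor}
\]
and
\begin{align*}
c_0&=2^{-17}n^{-3}, & c_1&=900n^2(m+8),\\
c_2&=12n(m+8)c_1, & c_3&=18n^{3/2}(m+8).
\end{align*}
These constants have not been optimized.

\begin{thm}\label{thm:upper}
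Let $n\ge2$, let
\begin{equation}\label{eq:range}
\e^{-1/2}\le\kappa\le\frac1{36n(m+8)\e},
\end{equation}
and put $\eta=\e\kappa^2$. If Algorithm \ref{alg} completes and $\kappa_2(R)\le\kappa$, then
\[
\nt Q\le c_1\eta^{\alpha_n},\quad
\LO\le c_1^2\eta^{2\alpha_n},\quad
\RES\le c_2\e\eta^{\alpha_{n-1}},\quad
\NE\le c_2\e\eta^{\alpha_{n-2}}.
\]
\end{thm}

Our main result is that every positive exponent here is attained.

\begin{thm}\label{thm:lower}
Let $n\ge3$, $m\ge3n$ and $2^{16}n\e^{-1/2}\le\kappa\le1/(3\e)$, and put $\eta=\e\kappa^2$. There is an $m\times n$ floating point matrix of rank $n$ on which Algorithm \ref{alg} completes, for every order of summation, with $\kappa/(6n)\le\kappa_2(R)\le\kappa$ and
\begin{gather*}
\nt Q\ge c_0\eta^{\alpha_n},\qquad \LO\ge c_0^2\eta^{2\alpha_n},\\
\RES\ge c_0\e\eta^{\alpha_{n-1}}\ \text{ if } n\ge4,\qquad
\NE\ge c_0\e\eta^{\alpha_{n-2}}\ \text{ if } n\ge5 .
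\end{gather*}
\end{thm}

Both theorems are proved in the appendix, and Table \ref{tab} lists the exponents. They come from a feedback loop. A column of $Q$ of length $N$ causes a rounding error of size $\e N$ in the next column. One column later, that error enters $R^TR-A^TA$. A computed pivot cannot be much smaller than $\sqrt\e\,\nt{\mb a_k}$, so a third column is needed before $R^{-1}$ amplifies the error fully. Every three columns, $N$ is thus replaced by $(\eta N)^{1/2}$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccccccc|c|}\hline
$n$ & 3&4&5&6&7&8&9& limit\\ \hline
$\LO$ &1&1&1&$3/2$&$3/2$&$3/2$&$7/4$&2\\
$\RES/\e$ &0&$1/2$&$1/2$&$1/2$&$3/4$&$3/4$&$3/4$&1\\
$\NE/\e$ &0&0&$1/2$&$1/2$&$1/2$&$3/4$&$3/4$&1\\ \hline
\end{tabular}
\caption{Exponent of $\eta=\e\kappa^2$ in the worst-case errors of CGS--P.}\label{tab}
\end{table}

Fix $n\ge5$ and $m\ge3n$, and let the precision increase. By Theorem \ref{thm:lower}, no upper limit on $\kappa_2(R)$ that allows $\e\kappa_2(R)^2\to\infty$ can guarantee $\RES=O(\e)$ or $\NE=O(\e)$. Only the dimension factor in the hypothesis of Theorem \ref{thm:sbl} can be improved. For $n\ge6$ the bound $\LO=O(\e\kappa^2)$ fails as well. The theorem also separates CGS--P from Cholesky QR, for which $\NE=O(\e)$ whenever the factorization completes.

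The gradual decline in Table \ref{tab} is specific to $\kappa_2(R)$. Remark 1 of \cite{SBL} exchanges $\kappa_2(R)$ for $\kappa_2(A)$ below the threshold. Above it, the exchange is impossible.

\begin{thm}\label{thm:jump}
\textup{(a)} If $12c_3\e\kappa_2(A)^2\le1$, then Algorithm \ref{alg} completes and $\RES,\NE\le c_3\e$.

\textup{(b)} For every $p\ge24$ there is a $9\times6$ floating point matrix with $\kappa_2(A)\le8\e^{-1/2}$ on which Algorithm \ref{alg} completes with $\RES>10^{-3}$ and $\NE>10^{-3}$. On its first five columns, both Algorithm \ref{alg} and Cholesky QR complete with $\RES>10^{-3}$. This holds for every order of summation.
\end{thm}

Part (a) is essentially known \cite{SBL,CLR} and is included for contrast; the appendix has a short proof. Part (b) is proved by the next example. All our constructions begin with L\"auchli's device \cite{Lau} of an entry whose square is lost in rounding. The computed quantities are derived exactly, and no claim rests on an experiment.

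\begin{example}\label{ex:one}
Let $p\ge24$, let $d$ be the power of two with $d^2\in\{4\e,8\e\}$, let $\gamma=2^{-8}$, and put
\[
A=\begin{pmatrix}
2&2&0&0&0&0\\
0&2d&15/8&0&0&0\\
0&d/2&1/2&0&0&0\\
0&0&3/8&0&0&0\\
0&0&1/4&0&0&0\\
0&0&1/8&0&\gamma&2\\
0&0&-1/8&0&\gamma&2\\
0&0&2d&2&0&0\\
0&0&0&2d&2&0
\end{pmatrix}.
\]
With $d=\gamma=0$ the norm would be $2\sqrt2$, so $\nt A\le3$. Solving for the entries of $\mb x$ from rows $4,8,9,6,2,1$ of $A\mb x$, in that order, gives $\nt{\mb x}\le5\nt{A\mb x}/d$. Hence $\kappa_2(A)\le15/d\le8\e^{-1/2}$.

For $k=2,3,4$ the computed sum of squares of $\mb a_k$ is $4+4d^2$. It is exact for $k=3,4$. For $k=2$ the term $d^2/4\le2\e$ is lost, because the spacing in $[4,8)$ is $8\e$. Thus $\psi_k=2+d^2$. If $\phi_k=2$, then $\fl(\psi_k+\phi_k)$ is $4$ or $4+8\e$, its computed square root is $2$, and $r_{kk}=2d$. We now find successively, with no further rounding, that $\mb s_k=2\mb e_{k-1}$ for $k=2,3,4$ and
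\[
\mb q_1=\mb e_1,\quad \mb q_2=\mb e_2+\tfrac14\mb e_3,\quad
\mb q_3=\mb e_8+\mb w/d,\quad \mb q_4=\mb e_9-\mb w/d^2,
\]
where $\mb w=(-\mb e_2+3\mb e_4+2\mb e_5+\mb e_6-\mb e_7)/16$.

The terms of $\mb q_4^T\mb a_5$ are $2$ and $\pm\gamma/(16d^2)$. They are integers of modulus at most $2^{-14}/\e$, so their sum is exact and $\mb s_5=2\mb e_4$. The step completes since $\psi_5=\fl(\sqrt{4+2\gamma^2})>2$. Before rounding, rows 6 and 7 of $\mb v_5$ are $\gamma\pm1/(8d^2)$. The spacing on either side of $1/(8d^2)$ is at least $2^{-6}$, so $\gamma$ is lost in both rows.

Consequently $Q_5^T\mb y=0$ for $\mb y=\mb e_6+\mb e_7$, and
\[
\operatorname{dist}(\mb a_5,\operatorname{range}Q_5)\ge\sqrt2\,\gamma>10^{-3}\nt A .
\]
This gives the claim for $\RES$. The computed subspace itself is wrong, so orthonormalizing $Q_5$ afterwards, even exactly, does not help.

Finally $\mb s_6=0$, so the last step completes. The $(5,6)$ entry of $R^TR$ is $0$, whereas $\mb a_5^T\mb a_6=4\gamma>10^{-3}\nt A^2$.

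For Cholesky QR on $A_5$, the only error in the Gram matrix is the loss of $d^2/4$. The method therefore produces the same $R_4$, $Q_4$, $\mb s_5$ and $\mb v_5$, with $r_{55}=\fl(\sqrt{2\gamma^2})>0$. The same distance bound applies.
\end{example}

\begin{remark}
The numbers of columns in Theorem \ref{thm:jump}(b) are minimal. Fix $m$ and $n$. The appendix shows that $\nt{Q_2}=O(1)$, and that each completed step increases the norm by a factor $O(\e^{-1/2})$ at most. By \eqref{eq:norms}, a completed run of CGS--P has $\RES=O(\sqrt\e)$ if $n\le4$, and $\NE=O(\sqrt\e)$ if $n\le5$.
\end{remark}

A test of orthogonality would expose the failure in Example \ref{ex:one}. After a second pass, that test can be deceived too.

\begin{thm}\label{thm:two}
Let $p\ge53$ be odd, as in IEEE double and quadruple precision. There is a $9\times5$ floating point matrix with $\kappa_2(A)\le8\e^{-1/2}$ on which CholeskyQR2 completes, for every order of summation, with $\LO\le9\e$ and $\RES>\sqrt\e/6000$.
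\end{thm}

So the condition number hypothesis in \cite{YNYF} cannot be replaced by checking that both Cholesky factorizations succeed and that the output is orthonormal to working accuracy. The next example proves the theorem.

\begin{example}\label{ex:two}
Put $d=\sqrt{2\e}$, $\xi=32d$ and $\gamma=\e/\xi$. These are powers of two, and $\xi^2=2^{11}\e$. Let
\[
\mb y=\tfrac12(\mb e_4+\mb e_5+\mb e_6+\mb e_7),\qquad
\mb z=\tfrac12(\mb e_4+\mb e_5-\mb e_6-\mb e_7),
\]
and let $A$ have the columns
\begin{gather*}
\mb a_1=\mb e_1,\qquad \mb a_2=\mb e_1+\tfrac98d\,\mb e_2,\qquad \mb a_3=\mb e_1+\tfrac98d\,\mb e_3,\\
\mb a_4=\tfrac1{32}(32\mb e_2+8\mb e_3+17\mb z+17\xi\mb e_8),\qquad
\mb a_5=\tfrac1{64}(\gamma\mb y+3\mb e_8+64\mb e_9).
\end{gather*}
Then $\nt A\le2$. The components of $A\mb x$ along $\mb e_9,\mb z,\mb e_2,\mb e_3,\mb e_1$ give $\nt{\mb x}\le5\nt{A\mb x}/d$, so $\kappa_2(A)\le8\e^{-1/2}$. Scaling a column by a power of two does not change the computed $Q$, and we drop the factors $1/32$ and $1/64$ while tracing the algorithm.

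\emph{First pass.} The computed Gram matrix is exact except that its $(2,2)$ and $(3,3)$ entries are $1+d^2$ and its $(5,5)$ entry is $4105$. In particular, the $(4,4)$ entry $1377+289\xi^2$ is exact, since its partial sums are multiples of $2^{11}\e$ below $2^{11}$. The Cholesky factorization incurs no rounding and gives
\[
\begin{pmatrix}1&1&1&0&0\\ &d&0&36&0\\ &&d&9&0\\ &&&17\xi&3\\ &&&&64\end{pmatrix}.
\]
With $\mb w=\mb z-\mb e_2/2-\mb e_3/8$, the computed basis is
\[
\mb e_1,\quad \tfrac98\mb e_2,\quad \tfrac98\mb e_3,\quad
\mb e_8+\mb w/\xi,\quad \mb e_9-3\mb w/(64\xi).
\]
The only rounding here occurs in rows 4--7 of $\mb v_5$. There $\gamma/2$ is added to $\mp3/(2\xi)$, where the spacing is $2\gamma$, and is lost.

\emph{Second pass.} Scale the last two vectors to $\mb w+\xi\mb e_8$ and $-3\mb w+64\xi\mb e_9$. The Gram matrix and the first three Cholesky steps are exact. They give $\mb q_j=\mb e_j$ for $j\le3$ and leave the Schur complement
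\[
\begin{pmatrix}1+\xi^2&-3\\-3&9+4096\xi^2\end{pmatrix}.
\]
Since $\xi^4\le2^{-31}\e$, rounding in the following quantities keeps the terms in $\xi^2$ and deletes the higher ones:
\[
r_{44}=1+\tfrac12\xi^2,\quad r_{45}=-3+\tfrac32\xi^2,\quad
\fl(r_{45}^2)=9-9\xi^2,
\]
\[
\mb q_4=(1-\tfrac12\xi^2)(\mb z+\xi\mb e_8),\qquad
\fl(r_{45}\mb q_4)=-3(1-\xi^2)(\mb z+\xi\mb e_8).
\]
The remaining subtractions are exact. Hence $r_{55}=\xi\,\fl(\sqrt{4105})$ and $\mb v_5=\xi\mb c$, where
\[
\mb c=-3\xi\mb z+3(1-\xi^2)\mb e_8+64\mb e_9,\qquad \nt{\mb c}^2=4105-9\xi^2+9\xi^4 .
\]
Each entry of $\mb q_5$ differs from that of $\mb c/\sqrt{4105}$ by two roundings. As $9\xi^2/4105<4.5\e$, we get $|1-\mb q_5^T\mb q_5|<8.6\e$. Also $|1-\mb q_4^T\mb q_4|\le\xi^4$ and $|\mb q_4^T\mb q_5|\le\xi^3+\e\xi$, and the other entries of $I-Q^TQ$ vanish. Thus $\LO\le9\e$.

However, $Q^T\mb y=0$ exactly. For the original scaling of $A$, and whatever $R$ is returned,
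\[
\nt{QR-A}\ge\mb y^T\mb a_5=\gamma/64=2^{-23/2}\sqrt\e>\nt A\sqrt\e/6000 .
\]
In double precision, $\LO<10^{-15}$ while $\RES>1.8\cdot10^{-12}$.
\end{example}

\section*{Conclusion}
A bound of order $\e^{-1/2}$ on the condition number does more for CGS--P than prevent breakdown: no weaker bound on $\kappa_2(R)$ guarantees backward stability. From that threshold up to the limit in \eqref{eq:range}, the worst errors for $m\ge3n$ grow with the exponents of Table \ref{tab}. Measured by $\kappa_2(A)$, the worst residual rises from $O(\e)$ to at least a fixed constant within a bounded factor of the threshold. Completion therefore does not certify a small residual for CGS--P or Cholesky QR. For CholeskyQR2, neither does completion with a numerically orthonormal result.

\section*{Appendix. Proofs of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:jump}(a)}

For the upper bounds, put $\theta=2(m+8)\e$. The hypotheses of Theorems \ref{thm:upper} and \ref{thm:jump}(a) each imply $\theta\le1/100$.

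For the analysis only, we divide $\mb a_k$, $\mb v_k$, $\psi_k$, $\phi_k$ and column $k$ of $R$ by the exact norm of $\mb a_k$. This leaves $Q$ and all relative errors unchanged. In this scaling let
\[
\Delta A_k=Q_kR_k-A_k=(\delta\mb a_1,\dots,\delta\mb a_k),\qquad
E_k=R_k^TR_k-A_k^TA_k=(e_{ij}).
\]
The errors of the unscaled problem satisfy $\RES\le\nt{\Delta A_n}$ and $\NE\le\nt{E_n}$. Put $\nu_k=\max\{1,\|Q_k\|_F\}$, with $\nu_k=1$ for $k\le0$. The first lemma follows the calculation in \cite{SBL}, but records which columns of $Q$ enter each error.

\begin{lem}\label{lem:local}
Let $\theta\le1/100$. If the first $k$ steps complete, then
\begin{gather}
r_{kk}^2\ge\e/2,\qquad r_{kk}\nt{\mb q_k}\le3\nu_{k-1},\qquad |e_{kk}|\le4\theta,\label{eq:local}\\
\nt{\Delta A_k}\le3\sqrt k\,\theta\nu_{k-1},\qquad \nt{E_k}\le6k\theta\nu_{k-2}.\label{eq:norms}
\end{gather}
If also $l>k$ and $\mb s_l$ has been formed, then $|e_{kl}|\le6\theta\nu_{k-1}$.
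\end{lem}

\begin{proof}
The standard bounds for inner products \cite[Chapter 3]{Hig} hold in any order of summation. They give
\begin{gather*}
|r_{ik}-\mb q_i^T\mb a_k|\le\theta\nt{\mb q_i}\quad(i<k),\qquad
\nt{\delta\mb a_k}\le\theta(1+\nt{\mb s_k}\nu_{k-1}),\\
\psi_k^2=1+\delta_1,\qquad \phi_k^2=\nt{\mb s_k}^2(1+\delta_2),\qquad
r_{kk}^2=(\psi_k^2-\phi_k^2)(1+\delta_3),
\end{gather*}
with $|\delta_j|\le\theta$. For $k=1$ take $\psi_1=r_{11}$ and $\phi_1=0$.

Before scaling, $\phi_k<\psi_k$ are floating point numbers, so $\psi_k-\phi_k\ge\e\psi_k$. Hence $r_{kk}^2\ge\e(1-\theta)^2\ge\e/2$. The inequality $\phi_k<\psi_k$ also gives $\nt{\mb s_k}\le1.02$. Therefore
\[
|e_{kk}|=\bigl|\delta_1-\delta_2\nt{\mb s_k}^2+\delta_3(\psi_k^2-\phi_k^2)\bigr|\le4\theta
\]
and $\nt{\delta\mb a_k}\le2.1\theta\nu_{k-1}$. From $r_{kk}\mb q_k=\mb a_k-Q_{k-1}\mb s_k+\delta\mb a_k$ we obtain $r_{kk}\nt{\mb q_k}\le2.1\nu_{k-1}$, and so $\sum_{i\le k}|r_{ik}|\nt{\mb q_i}\le3.2\nu_{k-1}$.

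For $l>k$,
\[
e_{kl}=\delta\mb a_k^T\mb a_l+\sum_{i\le k}r_{ik}(r_{il}-\mb q_i^T\mb a_l),
\]
whence $|e_{kl}|\le6\theta\nu_{k-1}$. In particular, every entry of $E_k$ is at most $6\theta\nu_{k-2}$ in modulus. Taking Frobenius norms gives \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By the bound on $e_{kk}$, each unscaled column satisfies $\nt{\mb a_k}\le1.03\nt R$. After scaling we thus have $\nt{R_k^{-1}}\le3\kappa$ for all $k$.

Let $\mb w=R_k^{-1}\mb e_k$. Its last entry is $1/r_{kk}\le\sqrt{2/\e}$, and $\mb q_k=A_k\mb w+\Delta A_k\mb w$. Separating the last row and column of $E_k$ gives
\begin{align*}
\nt{A_k\mb w}^2=1-\mb w^TE_k\mb w
&\le1+\nt{E_{k-1}}\nt{\mb w}^2+2\nt{E_k\mb e_k}\nt{\mb w}/r_{kk}\\
&\le1+54n\theta\kappa^2\nu_{k-3}+51\sqrt n\,\theta\kappa\e^{-1/2}\nu_{k-2}\\
&\le109n(m+8)B_k,
\end{align*}
where $B_k=\eta\nu_{k-3}+\eta^{1/2}\nu_{k-2}$. By \eqref{eq:norms} and \eqref{eq:range},
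\[
\nt{\Delta A_k\mb w}\le9\sqrt n\,\theta\kappa\nu_{k-1}\le\nu_k/(2\sqrt n).
\]
Both bounds are nondecreasing in $k$, so they apply to all of $\mb q_1,\dots,\mb q_k$. It follows that $\nu_k\le(109n^2(m+8)B_k)^{1/2}+\nu_k/2$, and hence
\begin{equation}\label{eq:rec}
\nu_k^2\le\tfrac12c_1\bigl(\eta\nu_{k-3}+\eta^{1/2}\nu_{k-2}\bigr).
\end{equation}

By \eqref{eq:local}, $\nt{R_2^{-1}}\le\|R_2\|_F/(r_{11}r_{22})\le3\e^{-1/2}$ for every completed run. For $k\le2$ the argument above therefore applies with $\e^{-1/2}$ in place of $\kappa$, and gives $\nu_k^2\le c_1$.

For $k\ge3$ we have $1+\alpha_{k-3}=2\alpha_k$ and $\frac12+\alpha_{k-2}\le2\alpha_k$. Since $\eta\ge1$, induction in \eqref{eq:rec} yields $\nu_k\le c_1\eta^{\alpha_k}$. The theorem now follows from $\nt Q\le\nu_n$, $\LO\le\nu_n^2$ and \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}(a)]
Let $\kappa$ be the condition number of the unscaled $A$. The scaled matrix has smallest singular value at least $1/\kappa$. Suppose that $k-1$ steps complete with $\nt{Q_{k-1}}\le\sqrt2$. Then $\nu_{k-1}\le\sqrt{2n}$ and $\nt{\mb s_k}\le1.5$. For $k\ge2$ consider
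\[
M=(R_{k-1},\mb s_k)^T(R_{k-1},\mb s_k)+(\psi_k^2-\phi_k^2)\mb e_k\mb e_k^T .
\]
The last diagonal entry of $M-A_k^TA_k$ has modulus at most $\theta(1+\nt{\mb s_k}^2)\le4\theta$, and Lemma \ref{lem:local} bounds the other entries. Thus
\[
\nt{M-A_k^TA_k}\le6n\theta\sqrt{2n}\le c_3\e\le1/(12\kappa^2),
\]
and $M$ is positive definite. Its first term is singular, so $\psi_k>\phi_k$ and step $k$ completes. Step 1 always completes.

Now \eqref{eq:norms} gives $\nt{E_k},\nt{\Delta A_k}\le c_3\e$. Hence $\nt{R_k^{-1}}^2\le12\kappa^2/11$ and $\nt{A_kR_k^{-1}}^2\le12/11$. Therefore $\nt{Q_k}\le\frac{13}{12}\sqrt{12/11}<\sqrt2$, which continues the induction.
\end{proof}

For the lower bound we return to unscaled quantities. The next lemma removes the dependence on the order of summation.

\begin{lem}\label{lem:sum}
Let $x_1,\dots,x_t$, $t\le8$, be floating point numbers. Let $\hat x_1,\dots,\hat x_t$ be nonnegative multiples of $8\e$ with sum $S\in[4,8)$. If $\sum_j|x_j-\hat x_j|\le\e/64$, then the computed sum of the $x_j$ is $S$ in every order.
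\end{lem}

\begin{proof}
Every partial sum of the $\hat x_j$ is a floating point number. Rounding to nearest at most doubles the distance from a given floating point number. Each term passes through at most seven additions, so the result is within $2^7\e/64=2\e$ of $S$. No other floating point number is that close.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Parameters.} Let $T$ be the largest power of two not exceeding $\sqrt\eta/n$. Then
\[
T\ge2^{16},\qquad \e T^2\le1/81,\qquad T^2\ge\eta/(4n^2),
\]
and in particular $\e<2^{-38}$. Put $L_1=2^{-6}$ and $N_i=TL_i$, where for $i\ge2$ the number $L_i$ is the largest power of two with $256L_i^2\le N_{i-1}$. Since $\sqrt{N_{i-1}}/32<L_i\le\sqrt{N_{i-1}}/16$, induction gives $L_i\ge2$ for $i\ge2$ and
\begin{equation}\label{eq:N}
2^{10}\le N_i\le T^2/256\le2^{-14}/\e,\qquad N_i\ge2^{-10}(T^2)^{1-2^{-i}}.
\end{equation}

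Let $\sigma$ be the pivot that the algorithm computes from $(\psi,\phi)=(2+4\e,2)$, and $\rho$ the one it computes from $(\frac52+4\e,\frac52)$. Then $\sigma^2$ and $\fl(\sigma^2)$ equal $16\e$, and $\rho^2$ and $\fl(\rho^2)$ equal $20\e$, each with relative error at most $12\e$. We shall use the following correctly rounded square roots:
\begin{equation}\label{eq:roots}
\fl(\sqrt S)=
\begin{cases}
2,& S\in\{4,\ 4+8\e\},\\
2+4\e,& S\in\{4+16\e,\ 4+24\e\},\\
\frac52+4\e,& S\in\{\frac{25}4+16\e,\ \frac{25}4+24\e\}.
\end{cases}
\end{equation}

Put $Y=\fl((T\sigma)^2)$, so that $40\e<Y<1/4$. Let $x$ be the least positive floating point number for which $X=\fl(x^2)$ satisfies $X+Y\ge4$. Then $1.9<x\le2$. Rounded squares of adjacent numbers in this range are multiples of $4\e$ that differ by less than $12\e$, hence by at most $8\e$. Consequently
\begin{equation}\label{eq:XY}
4\le X+Y<4+8\e .
\end{equation}

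For $i\ge2$ choose $\gamma_i\in\{\e N_{i-1}/2,\ \e N_{i-1}/4,\ \e N_{i-1}/8\}$ with $\gamma_i^2\notin[\e/2,4\e]$. This is possible because the three squares span a factor of 16. Then $\beta_i=\fl((1-\gamma_i)^2)$ equals $(1-\gamma_i)^2$ if $\gamma_i^2\ge8\e$, and equals $1-2\gamma_i$ otherwise. In both cases it is a multiple of $8\e$ in $[1-2\gamma_i,1-\gamma_i]$. Hence
\[
H_i=2-2\beta_i-40\e L_i^2
\]
is a multiple of $8\e$ with $0<H_i\le2\e N_{i-1}$. Put $h_i=\fl(\sqrt{H_i})$.

\emph{The matrix.} Reserve row 1 for $\mb e_1$. For each $i\ge1$ take two new rows, and on them let $\mb y_i=(1,1)^T$ and $\mb z_i=(1,-1)^T$. Take two further rows, with coordinate vectors $\mb b_i$ and $\mb t_i$. For $i\ge2$ take three more rows: two carry $\mb f_i=(1,1)^T$, and the third has coordinate vector $\mb g_i$. Define
\begin{align*}
\mb a_1&=2\mb e_1,\qquad \mb a_2=2\mb e_1+\sigma(\mb b_1-L_1\mb z_1),\\
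\mb a_{3i-2}&=\tfrac32\mb t_{i-1}+(1-\gamma_i)\mb y_{i-1}+\mb f_i+\rho L_i\mb z_i+h_i\mb g_i &&(i\ge2),\\
\mb a_{3i-1}&=\tfrac32\mb t_{i-1}+\mb y_{i-1}+\mb f_i+\rho\mb b_i &&(i\ge2),\\
\mb a_{3i}&=x\mb e_1+\sigma(T\mb b_i+\mb t_i)&&(i\ge1).
\end{align*}
Keep the first $n$ columns. They use at most $7\lceil n/3\rceil-2\le3n$ rows, and the other rows are zero. All entries are floating point numbers. Each column is nonzero in a row where its predecessors vanish, so the rank is $n$.

Row $\mb g_i$ of $A$ is nonzero only in column $3i-2$, and the earlier columns of $Q$ vanish in that row. These rows therefore contribute to no $\mb s_k$. We write $\equiv$ for equality outside them, and claim that
\begin{equation}\label{eq:Q}
\begin{gathered}
\mb q_1=\mb e_1,\qquad \mb q_{3i-1}\equiv\mb b_i-L_i\mb z_i,\qquad \mb q_{3i}\equiv\mb t_i+N_i\mb z_i\quad(i\ge1),\\
\mb q_{3i-2}\equiv\tfrac12\bigl(\mb y_{i-1}-\tfrac32N_{i-1}\mb z_{i-1}+\mb f_i+\rho L_i\mb z_i\bigr)\quad(i\ge2).
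\end{gathered}
\end{equation}
We verify this by induction on the column index $k$.

\emph{Columns 1 and 2.} Clearly $r_{11}=r_{12}=\phi_2=2$ and $\mb q_1=\mb e_1$. Apply Lemma \ref{lem:sum} to the rounded squares of the entries of $\mb a_2$, with targets $4,16\e,0,0$. The total deviation is at most $\e/128+200\e^2$. By \eqref{eq:roots}, $\psi_2=2+4\e$. Thus $r_{22}=\sigma$ and $\mb q_2=\mb b_1-L_1\mb z_1$.

\emph{Column $k=3i$.} Here $\mb s_k=x\mb e_1+T\sigma\mb e_{k-1}$, so $\phi_k=2$ by \eqref{eq:XY} and \eqref{eq:roots}. The sum of squares for $\psi_k$ has the terms $X$, $Y$ and $Z=\fl(\sigma^2)$. According to which two are added first, we have
\[
\fl(X+Y)\in\{4,4+8\e\},\quad \fl(X+Z)=X+16\e,\quad\text{or}\quad |\fl(Y+Z)-Y-16\e|\le\e .
\]
In each case \eqref{eq:XY} shows that the final sum is $4+16\e$ or $4+24\e$. Hence $\psi_k=2+4\e$ and $r_{kk}=\sigma$. Since $\mb v_k\equiv\sigma\mb t_i+\sigma TL_i\mb z_i$ without rounding, \eqref{eq:Q} holds.

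\emph{Column $k=3i-2$, $i\ge2$.} Write $N=N_{i-1}$. On the rows of $\mb y_{i-1}$, every earlier column of $Q$ is a multiple of $\mb z_{i-1}$. Only $\mb q_{k-1}$ meets the support of $\mb a_k$ elsewhere, so all the other inner products vanish. The terms of $\mb q_{k-1}^T\mb a_k$ are $\frac32$ and $\pm N(1-\gamma_i)$. Their partial sums are multiples of $2\e N$ of modulus less than $2N$, hence exact. So $\mb s_k=\frac32\mb e_{k-1}$ and $\phi_k=\frac32$.

For $\psi_k$ use Lemma \ref{lem:sum} with the targets
\[
\tfrac94,\ \beta_i,\ \beta_i,\ 1,\ 1,\ 20\e L_i^2,\ 20\e L_i^2,\ H_i .
\]
They are multiples of $8\e$ with sum $\frac{25}4$. The total deviation is at most $480\e^2L_i^2+4\e H_i\le10\e^2N<\e/64$. Thus $\psi_k=\frac52$ and $r_{kk}=\sqrt1\sqrt4=2$.

Before rounding, the entries of $\mb v_k$ on the rows of $\mb y_{i-1}$ are $1-\gamma_i\mp\frac32N$. The spacing there is $2\e N$ and $\gamma_i\le\e N/2$, so they round to $1\mp\frac32N$. This gives \eqref{eq:Q}. The loss of $\gamma_i$ at this point is the error that drives the construction.

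\emph{Column $k=3i-1$, $i\ge2$.} As in the preceding step, $r_{k-2,k}=\frac32$ and the earlier coefficients vanish. The terms of $\mb q_{k-1}^T\mb a_k$ are $\frac12(1\mp\frac32N)$, $\frac12$ and $\frac12$, and they sum to $2$ without rounding. So $\mb s_k=\frac32\mb e_{k-2}+2\mb e_{k-1}$ and $\phi_k=\frac52$.

The sum of squares for $\psi_k$ has the terms $\frac94,1,1,1,1$ and $\fl(\rho^2)\in(16\e,24\e)$. It would be exact if the last term were either endpoint. By monotonicity of rounding it is therefore $\frac{25}4+16\e$ or $\frac{25}4+24\e$. Hence $\psi_k=\frac52+4\e$ and $r_{kk}=\rho$. Finally $\mb v_k\equiv\rho\mb b_i-\rho L_i\mb z_i$ without rounding. This proves \eqref{eq:Q}, and shows that the algorithm completes.

\emph{The condition number.} From the entries of $R$ just found, the columns $\mb w_k$ of $R^{-1}$ are $\mb w_1=\mb e_1/2$, $\mb w_2=(\mb e_2-\mb e_1)/\sigma$ and
\begin{gather*}
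\mb w_{3i}=(\mb e_{3i}-\tfrac x2\mb e_1)/\sigma-T\mb w_{3i-1}\quad(i\ge1),\\
\mb w_{3i-2}=\tfrac12\mb e_{3i-2}-\tfrac34\mb w_{3i-3},\qquad
\mb w_{3i-1}=(\mb e_{3i-1}-\mb e_{3i-2})/\rho\quad(i\ge2).
\end{gather*}
The last formula involves no earlier $\mb w_j$, so ill conditioning does not compound from one group of columns to the next. Every $\mb w_k$ has norm at most $\sqrt2(1+T)/\sigma\le0.36\,T/\sqrt\e$, and $\nt{\mb w_3}\ge T/\sigma$. The columns of $R$ and of $A$ have norm at most $2.6$, and $\nt R\ge2$. Therefore
\[
\frac\kappa{6n}\le\frac T{3\sqrt\e}\le\kappa_2(R)\le\frac{nT}{\sqrt\e}\le\kappa,
\qquad \nt A^2\le8n .
\]

\emph{The errors.} If $3i\le n$, then \eqref{eq:Q} gives $\nt{\mb q_{3i}}^2\ge1+2N_i^2$. So $\nt Q\ge N_i$ and $\LO\ge N_i^2$.

If $3i+1\le n$, then column $3i+1$ of $QR-A$ equals $\gamma_{i+1}\mb y_i$ on the rows of $\mb y_i$. So $\RES\ge\sqrt2\,\gamma_{i+1}/\sqrt{8n}\ge\e N_i/(32n)$.

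If $3i+2\le n$, then the $(3i+1,3i+2)$ entry of $R^TR$ is $\frac{25}4$, while that of $A^TA$ is $\frac{25}4-2\gamma_{i+1}$. So $\NE\ge2\gamma_{i+1}/(8n)\ge\e N_i/(32n)$.

By \eqref{eq:N}, $N_i\ge2^{-12}n^{-2}\eta^{1-2^{-i}}$. Taking the largest admissible $i\ge1$ in each case gives the four bounds.
\end{proof}

\end{document}
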